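\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}

\begin{document}
\title{The worst-case welfare cost of incorporating outside options}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The way an allocation rule treats outside options affects which coalition structures are stable, and hence how much is produced. We determine the worst-case ratio of the efficient worth to the worth of a stable coalition structure in nonnegative superadditive games with $n$ players. The ratio is $\Theta(n)$ for the Aumann-Dr\`{e}ze value. It is $\big((1+o(1))\,n/(e\ln n)\big)^n$ for both the $\chi$-value and the Wiese value, and it is $(n!)^2$, up to a polynomial factor, for the $\alpha$-value (Abe, 2026). For a mixture of the Aumann-Dr\`{e}ze value and the $\chi$-value with a fixed weight $\mu\in(0,1)$ on the latter, it is $(1/(1-\mu)+o(1))^n$. Each lower bound comes from totally balanced games in which stable coalition structures exist and all of them are this inefficient.
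\end{abstract}

\noindent Keywords: coalition structure; outside option; price of anarchy; price of stability\\
\noindent JEL Classification: C71

\section{Introduction}\label{SEC_INTRO}

Consider ten engineers and ten technicians. A project worth $9000$ needs all the engineers and at least one technician. The ten technicians together can instead take a side job worth $1$. This game is superadditive. Will the project be carried out?

The answer depends on how each component divides its worth. Under the \textit{Aumann-Dr\`{e}ze value} (Aumann and Dr\`{e}ze, 1974), or AD-value, a technician who joins the engineers alone is indispensable within her component and receives $9000/11$. She will not stay with the side job. The \textit{$\chi$-value} (Casajus, 2009) takes into account that the engineers could have hired someone else. A technician's Shapley value is $\phi=900/\binom{20}{10}+1/20=0.05487\ldots$, and in a component with all the engineers and $a\geq 1$ technicians her $\chi$-payoff is $20\phi/(10+a)<0.0998$. The side job pays her $0.1$, and no other component pays her a positive amount. Every stable coalition structure therefore produces $1$ instead of $9000$.

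Several allocation rules incorporate outside options. Wiese (2007) proposed one, and Casajus (2009) proposed the $\chi$-value and showed that it always admits a stable coalition structure. Tuti\'{c} (2010) showed that the AD-value and the Wiese value lack this guarantee. Abe (2026) supplied a scale on which such rules can be compared. He wrote the $\chi$-value as the AD-value plus a system of outside option transfers, discounted by the size of the component, and characterized the \textit{$\alpha$-value}, which pays the transfers in full. This scale suggests the question of the present paper: how much output can be lost as more of the transfers are paid?

The inefficiency of stable coalition structures has been studied for sharing rules that look only inside a component. Caskurlu and Kizilkaya (2022) showed that the worst-case loss is a factor of exactly $n$ when the members of a component receive equal payoffs, as in the partnerships of Farrell and Scotchmer (1988). Chau and Elbassioni (2018) obtained logarithmic and polynomial bounds for several cost-sharing rules. Related bounds for strong equilibria are due to Epstein et al.\ (2009) and Bachrach et al.\ (2013). We know of no earlier worst-case bound for the $\chi$-value, the Wiese value, or the $\alpha$-value.

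We find that these values behave very differently. In nonnegative superadditive games with $n$ players, the worst-case loss factor is linear in $n$ without outside option transfers. It is exponential when a fixed fraction $\mu\in(0,1)$ of the transfers of the $\chi$-value is paid, and the base of the exponential is $1/(1-\mu)$. This base diverges exactly at the $\chi$-value, where the factor becomes $\big((1+o(1))\,n/(e\ln n)\big)^n$. The Wiese value has the same rate. With full transfers the factor is $(n!)^2$ up to a polynomial factor. Outside the $\chi$-value we make no general claim that stable coalition structures exist: the upper bounds apply whenever they do, and the games used for the lower bounds have them.

The lower bounds come from a chain of departures. Interchangeable players have small Shapley values even when their group is indispensable to a valuable project. If the group leaves, the project is lost, but the outside option claims based on it remain and are charged to those who stay. This drives out another group of interchangeable players, who were needed for a much larger project, and the process repeats. The upper bounds show that no chain can grow essentially faster than the ones we construct.

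Section \ref{SEC_PREL} fixes the notation. Section \ref{SEC_MEASURE} defines the measures of loss and treats the AD-value as a benchmark. Section \ref{SEC_MAIN} states the main results, and Section \ref{SEC_CONC} collects them in a table. All propositions are proved in Section \ref{SEC_PROOFS}.

\section{Preliminaries}\label{SEC_PREL}
\subsection{Games with coalition structures}
Write $[k]=\{1,\dots,k\}$ and let $N=[n]$. A \textit{game} is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. It is \textit{superadditive} if $v(S\cup T)\geq v(S)+v(T)$ for disjoint $S$ and $T$, and \textit{monotone} if $v(S)\leq v(T)$ for $S\subseteq T$. Nonnegative superadditive games are monotone. A game is \textit{totally balanced} if each of its subgames has a nonempty core. These are the market games of Shapley and Shubik (1969), and they are superadditive. A \textit{veto player} belongs to every coalition of nonzero worth. A sum of monotone games, each with a veto player, is totally balanced, since in any subgame the worth of each summand can be given to its veto player.

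Player $i$ is \textit{null} if $v(S\cup\{i\})=v(S)$ for all $S$. Players $i$ and $j$ are \textit{symmetric} if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. The \textit{unanimity game} $u_T$ equals one on the supersets of $T$ and zero elsewhere. We write $s=|S|$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$.

Order $N$ uniformly at random, and let $M_i$ be the marginal contribution of $i$ to her predecessors. The \textit{Shapley value} is $\phi_i=\phi_i(v)=\E[M_i]$. A \textit{coalition structure} $\mP$ is a partition of $N$ into \textit{components}. The component of $i$ is $\mP(i)$, and the \textit{worth} of $\mP$ is $v(\mP)=\sum_{C\in\mP}v(C)$.

\subsection{CS-values and outside option transfers}
A \textit{CS-value} assigns payoffs to every game and coalition structure. For the CS-values in this paper, the payoff of $i$ depends on the coalition structure only through her own component $S$. We denote it by $f_i(S;v)$, or by $f_i(S)$ when the game is clear.

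The AD-value $\AD_i(S)$ is the Shapley value of $i$ in the subgame on $S$. Following Abe (2026), the \textit{outside option claim} of $i$ is $\omega^*_i(S)=\phi_i-\AD_i(S)$. The $\alpha$-value, the $\chi$-value, and the Wiese value are
\begin{align}
\alpha_i(S)&=\AD_i(S)+\sum_{j\in S}\big(\omega^*_i(S)-\omega^*_j(S)\big),\label{EQ_ALPHA}\\
\chi_i(S)&=\AD_i(S)+\frac1s\sum_{j\in S}\big(\omega^*_i(S)-\omega^*_j(S)\big)=\phi_i+\frac{v(S)-\phi(S)}{s},\label{EQ_CHI}\\
W_i(S)&=\phi_i+\E\big[(v(S)-M(S))\,\mathbf{1}\{i\text{ is last among }S\}\big].\label{EQ_W}
\end{align}
Scaling the transfers gives two families. For $\mu,\theta\in[0,1]$, let
\[
\chi^\mu=(1-\mu)\AD+\mu\chi,\qquad \alpha^\theta=(1-\theta)\AD+\theta\alpha .
\]
It follows from the formulas that each of $\chi^\mu$, $\alpha^\theta$, and $W$ is linear in $v$ and has the following properties.
\begin{itemize}
\item[(P1)] The payoffs in $S$ sum to $v(S)$, and members of $S$ who are symmetric in $v$ receive equal payoffs.
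\item[(P2)] If $S$ contains every non-null player, then $f_i(S)=\phi_i$ for all $i\in S$.
\item[(P3)] If $v$ is monotone, $v(S)=0$, and $i\in S$ is null, then $f_i(S)\leq 0$.
\end{itemize}

\section{Measuring the welfare loss}\label{SEC_MEASURE}

A nonempty coalition $S$ \textit{blocks} $\mP$ if $f_i(S)>f_i(\mP(i))$ for all $i\in S$. A coalition structure that no coalition blocks is \textit{$f$-stable}. This is the notion used by Casajus (2009), following Hart and Kurz (1983). No assumption on the reaction of the other players is needed, because it does not affect the payoffs in $S$.

Let $\mathcal{S}_n$ be the set of nonnegative superadditive games on $N$ with $v(N)>0$. In such a game, no coalition structure is worth more than $v(N)$. The \textit{price of anarchy} and the \textit{price of stability} of $f$ are
\[
\PoA_n(f)=\sup_v\ \max_{\mP\ f\text{-stable}}\frac{v(N)}{v(\mP)},\qquad
\PoS_n(f)=\sup_v\ \min_{\mP\ f\text{-stable}}\frac{v(N)}{v(\mP)},
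\]
where $v$ ranges over the games in $\mathcal{S}_n$ that have an $f$-stable coalition structure.\footnote{These measures go back to Koutsoupias and Papadimitriou (1999) and Anshelevich et al.\ (2008). The proofs of our upper bounds show that the denominators are positive.}
Clearly $\PoS_n(f)\leq\PoA_n(f)$. We bound $\PoA_n$ from above and $\PoS_n$ from below, so the losses cannot be avoided by selecting a good stable coalition structure. Every lower bound in this paper is proved with totally balanced games.

\begin{proposition}\label{PROP_AD}
For every $n\geq4$, $\ \frac{n-1}{6}\leq\PoS_n(\AD)\leq\PoA_n(\AD)\leq n$.
\end{proposition}

This benchmark is of the same order as the bound for equal sharing, and its proof uses a standard argument (Lemma \ref{LEM_ORDER}).

\section{The cost of outside option transfers}\label{SEC_MAIN}

\subsection{Between the AD-value and the $\chi$-value}
Suppose first that the transfers are discounted more heavily than under the $\chi$-value. Any fixed positive weight already makes the loss exponential.

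\begin{proposition}\label{PROP_MU}
Fix $\mu\in(0,1)$. Then $\PoA_n(\chi^\mu)\leq n(1-\mu)^{-n}$ for every $n$, and
\[
\lim_{n\to\infty}\PoS_n(\chi^\mu)^{1/n}=\lim_{n\to\infty}\PoA_n(\chi^\mu)^{1/n}=\frac{1}{1-\mu}.
\]
\end{proposition}

The base has a simple interpretation. In a monotone game, a member of $S$ is paid at least $(1-\mu)/s$ times her marginal contribution to $S$ and is charged at most $\mu/s$ times the worth $v(N)-v(S)$ that has already been lost. If her payoff is negative, her departure therefore multiplies the lost worth by at most $1+\mu/(1-\mu)$. The proposition shows that this rate can be sustained asymptotically.

\subsection{The $\chi$-value and the Wiese value}
At $\mu=1$ this argument gives no bound, because the weight on within-component contributions vanishes. Our main result identifies the rate in this case.

\begin{proposition}\label{PROP_CHI}
Let $f=\chi$ or $f=W$. As $n\to\infty$, both $\PoS_n(f)$ and $\PoA_n(f)$ are of the form
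\[
\left((1+o(1))\,\frac{n}{e\ln n}\right)^{n}.
\]
\end{proposition}

In the games that attain this rate, players leave in groups of about $\ln n$. When $k$ players remain, the departure of a group multiplies the lost worth by about $k/\ln n$ per member. For the upper bound, we show that a set of players cannot destroy much worth by leaving unless a certain weighted sum of their Shapley values is large.

\begin{remark}
By (\ref{EQ_CHI}), all players rank components by the same index $(v(S)-\phi(S))/s$. A stable coalition structure is thus obtained by repeatedly forming a best-ranked coalition among the remaining players, as in Farrell and Scotchmer (1988). The linear bound of Caskurlu and Kizilkaya (2022) does not apply, because the index is not the payoff.

The existence guarantee itself is not what causes the loss. For $\eta\in(0,1]$, the CS-value $(1-\eta)\chi_i(S)+\eta v(S)/s$ also induces a common ranking, so it always admits a stable coalition structure. Its price of anarchy is at most $n/\eta$. Indeed, stable payoffs are nonnegative, and one of them is at least $\eta v(N)/n$, since otherwise $N$ would block. This CS-value, however, pays null players in the grand coalition.
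\end{remark}

\subsection{The $\alpha$-value}
Finally, suppose that the transfers are not discounted by the size of the component. The $\alpha$-value is the case $\theta=1$ of the following result.

\begin{proposition}\label{PROP_ALPHA}
Fix $\theta\in(0,1]$. There is a constant $c$, depending only on $\theta$, such that for all sufficiently large $n$,
\[
n^{-c}\,\theta^n(n!)^2\ \leq\ \PoS_n(\alpha^\theta)\ \leq\ \PoA_n(\alpha^\theta)\ \leq\ n\prod_{k=1}^{n-1}\big(1+\theta k(k-1)\big)\ \leq\ \theta^n(n!)^2 .
\]
\end{proposition}

Thus, no constant discount factor can take the place of the factor $1/s$ in the $\chi$-value. However small $\theta>0$ is, the worst-case loss under $\alpha^\theta$ is $n^{(2+o(1))n}$, against $n^{(1+o(1))n}$ under $\chi$.

\section{Conclusion}\label{SEC_CONC}

We have measured the worst-case effect of outside option transfers on the worth of stable coalition structures in nonnegative superadditive games. Table \ref{TABLE} lists the rates, from which we draw three conclusions.
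\begin{enumerate}
\item In the families $\chi^\mu$ and $\alpha^\theta$, only the AD-value has a polynomially bounded loss.
\item The $\chi$-value is the point of the family $\chi^\mu$ at which the loss ceases to be exponential. The Wiese value has the same loss up to a factor $e^{o(n)}$.
\item Paying the transfers in full squares the loss of the $\chi$-value, up to a factor $n^{o(n)}$.
\end{enumerate}

\begin{table}[htbp]
\centering
\caption{Prices of anarchy and stability}\label{TABLE}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
CS-value & Weight on the full transfers & $\PoA_n$ and $\PoS_n$\\
\hline
$\AD$ & $0$ & $\Theta(n)$\\
$\chi^\mu$, $0<\mu<1$ & $\mu/s$ & $(1/(1-\mu)+o(1))^n$\\
$\chi$ & $1/s$ & $((1+o(1))\,n/(e\ln n))^n$\\
$W$ & not applicable & $((1+o(1))\,n/(e\ln n))^n$\\
$\alpha^\theta$, $0<\theta<1$ & $\theta$ & $\theta^n(n!)^2\,n^{-O(1)}$\\
$\alpha$ & $1$ & $(n!)^2\,n^{-O(1)}$\\
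\hline
\end{tabular}
\end{table}

\section{Proofs}\label{SEC_PROOFS}

\subsection*{Auxiliary results}
We use the following standard facts. Removing a null player does not change the Shapley values of the others. Conditioning on the last member of $S$ in a random order gives
\begin{equation}
s\cdot\AD_i(S)=v(S)-v(S\setminus\{i\})+\sum_{j\in S\setminus\{i\}}\AD_i(S\setminus\{j\}).\label{EQ_REC}
\end{equation}
The balanced contributions property (Myerson, 1980) states that, for distinct $i,j\in S$,
\begin{equation}
\AD_i(S)-\AD_i(S\setminus\{j\})=\AD_j(S)-\AD_j(S\setminus\{i\}).\label{EQ_BC}
\end{equation}
Finally, let $R$ contain each player independently with probability $t$, let $\Delta_i=v(R\cup\{i\})-v(R\setminus\{i\})$, and let $d_i(t)=\E[\Delta_i]$. Then (Owen, 1972)
\begin{equation}
\phi_i=\int_0^1d_i(t)\,dt.\label{EQ_OWEN}
\end{equation}

The upper bounds start from a familiar ordering argument; see Epstein et al.\ (2009) and Chau and Elbassioni (2018, Lemma 1).

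\begin{lemma}\label{LEM_ORDER}
Let $v\in\mathcal{S}_n$, let $\mP$ be $f$-stable, and put $x_i=f_i(\mP(i))$. Then $x\geq0$ and $x(N)=v(\mP)$, and the players can be relabeled so that $f_k([k])\leq x_k$ for every $k$.
\end{lemma}
\begin{proof}
No singleton blocks, so $x_i\geq v(\{i\})\geq0$. By (P1), $x(N)=v(\mP)$. Since $N$ does not block, some player $i$ has $f_i(N)\leq x_i$. Label her $n$, and repeat with the coalition of the remaining players.
\end{proof}

Whenever we prove an upper bound, we use this labeling and write
\[
L_k=v(N)-v([k]),\qquad \sigma_k=\AD_k([k]).
\]
Thus $L_0=v(N)$ and $L_n=0$. By monotonicity, all terms in (\ref{EQ_REC}) are nonnegative, and $\phi([k])$ and $M([k])$ are at most $v(N)$. Hence
\begin{equation}
k\sigma_k\geq L_{k-1}-L_k,\qquad \chi_k([k])\geq\phi_k-\frac{L_k}{k},\qquad W_k([k])\geq\phi_k-\frac{L_k}{k}.\label{EQ_BASIC}
\end{equation}

The lower bounds are built from a side job and a sequence of projects. For disjoint nonempty sets $B$ and $A$ of sizes $b$ and $r$, let $p_{B,A}(S)=1$ if $B\subseteq S$ and $S\cap A\neq\emptyset$, and let $p_{B,A}(S)=0$ otherwise. A member of $A$ is pivotal exactly when all of $B$ precedes all of $A$ and she is first among $A$. Her Shapley value is therefore $1/\big(r\binom{b+r}{r}\big)$.

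For $A\subseteq N\setminus\{1\}$ with $r=|A|\geq2$, the \textit{side job} of $A$ is
\[
z=u_A+\sum_{q\in A}p_{A\setminus\{q\},\{1,q\}},\qquad\text{that is,}\qquad
z(S)=\begin{cases}r+1&\text{if }A\subseteq S,\\ 1&\text{if }1\in S\text{ and }|A\setminus S|=1,\\ 0&\text{otherwise.}\end{cases}
\]
This game is monotone and totally balanced. Its Shapley value is
\[
\phi_1(z)=\frac1{r+1},\qquad \phi_i(z)=\frac{r+2}{r+1}=\frac{r+1}{r}-\frac1{r(r+1)}\quad(i\in A).
\]

In the next three lemmas, either $f=\chi^\mu$ with $0<\mu\leq1$, or $f=W$, in which case we set $\mu=1$.

\begin{lemma}\label{LEM_SIDE}
If $S\neq A$ and $i\in S\cap A$, then $f_i(S;z)\leq\frac{r+1}{r}-\frac{\mu}{(r+2)^3}$.
\end{lemma}
\begin{proof}
Case $A\cup\{1\}\subseteq S$: By (P2), the payoff is $\phi_i$, which satisfies the bound.

Case $A\not\subseteq S$: We show that the payoff is at most $\phi_i$. Since $z(S)\leq1<\phi_i\leq\phi(S)$, this holds for $\AD$ and $\chi$. For $W$, it suffices to show that $z(S)\leq M(S)$ whenever $i$ is last among $S$. This is clear if $z(S)=0$. Otherwise $1\in S$, $A\setminus S=\{q\}$, and $M(S)=r+1-M_q$. We have $M_q\leq r$ unless $q$ follows all of $A\setminus\{q\}$ and precedes player $1$, and then $i$ is not last among $S$.

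Case $A\subsetneq S$ and $1\notin S$: Here $\AD_i(S)=\frac{r+1}r$ and, since $s\geq r+1$,
\[
\chi_i(S)=\phi_i+\frac{\phi_1}{s}\leq\frac{r+1}r-\frac1{r(r+1)^2}.
\]
For $W$, we have $z(S)-M(S)=M_1$, which is one if exactly $r-1$ members of $A$ precede player $1$ and zero otherwise. Fix $q\in S\setminus A$. If $M_1=1$ and $i$ is last among $S$, then $i$ is last among $A\cup\{1,q\}$ and player $1$ follows all of $A\setminus\{i\}$. This has probability $\frac1{r(r+2)}$. Hence $W_i(S)\leq\frac{r+1}r-\frac1{r(r+1)(r+2)}$.
\end{proof}

The next lemma provides a project that pays little to the members of $A$ but, once it is lost, imposes a large charge on the partners of $B$. Given $r$, define
\[
Q(b)=\frac\mu2\prod_{a=1}^{r-1}\left(1+\frac{\mu b}{(1-\mu)(b+2r)+\mu a}\right)\ \text{ if }f=\chi^\mu,
\qquad
Q(b)=\frac1{8b}\binom{b+r}{r}\ \text{ if }f=W.
\]

\begin{lemma}\label{LEM_PROJECT}
Let $A,B\subseteq N$ be disjoint, with $|A|=r\geq2$ and $|B|=b\geq2r(r+2)$. There is a nondecreasing function $h$ on $\{0,\dots,r\}$ with $h(0)=0$ and $h(r)\geq1$ such that the game $w(S)=u_B(S)\,h(|S\cap A|)$ has the following properties for every $S\subseteq N$.
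\begin{itemize}
\item[i.] $f_i(S;w)\leq0$ for all $i\in S\setminus(A\cup B)$.
\item[ii.] If $|S\setminus(A\cup B)|\leq r$, then $f_i(S;w)\leq1$ for all $i\in S\cap A$.
\item[iii.] If $|S\setminus(A\cup B)|\leq r$ and $w(S)=0$, then $f_i(S;w)\leq1-Q(b)\,|S\cap B|/b$ for all $i\in S\setminus B$.
\end{itemize}
\end{lemma}
\begin{proof}
In both constructions below, the members of $A$ have Shapley value at most one in $w$. So (i) and (ii) follow from (P2) if $A\cup B\subseteq S$, and from (P3) and (iii) if $w(S)=0$. It remains to prove (iii), and to prove (i) and (ii) when
\begin{equation}
B\subseteq S\quad\text{and}\quad 1\leq a:=|S\cap A|\leq r-1.\label{EQ_MID}
\end{equation}

Case $f=\chi^\mu$: Let $\bar s=b+2r$ and $\kappa_a=\mu b/((1-\mu)\bar s+\mu a)$. The product $a\kappa_a$ is nondecreasing in $a$ and at most $b$. Write $T_a=\sum_{j=a+1}^ry_j$, where $y_r=1$ and $y_a=\kappa_aT_a$ for $a=r-1,\dots,1$. Then $T_0=\prod_{a=1}^{r-1}(1+\kappa_a)=2Q(b)/\mu$. Set $y_0=0$ and define
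\[
h(a)=ay_a+b(y_1+\dots+y_a),\qquad\text{so that}\qquad h(a)-h(a-1)=(b+a)y_a-(a-1)y_{a-1}.
\]
These increments are nonnegative. This is clear for $a=1$. For $a=r$, we have $(r-1)y_{r-1}=(r-1)\kappa_{r-1}\leq b$. For $1<a<r$, we have
\[
(a-1)y_{a-1}=(a-1)\kappa_{a-1}(T_a+y_a)\leq a\kappa_a(T_a+y_a)\leq(a+b)y_a .
\]
By (\ref{EQ_REC}) and induction on $a$, in the subgame on $B$ and $a$ members of $A$, each of these $a$ members has Shapley value $y_a$. In particular, $\phi_i=1$ for $i\in A$. Since $h(r)=r+bT_0$, we have $\phi_j=T_0$ for $j\in B$.

In (iii), $s\leq\bar s\leq2b$, so $f_i(S)=\mu(\phi_i-\phi(S)/s)\leq1-\mu T_0|S\cap B|/(2b)$, as required. Under (\ref{EQ_MID}),
\[
\phi(S)-w(S)=a+bT_a-ay_a\geq bT_a-ay_a\geq0 .
\]
A null member of $S$ receives $-\mu(\phi(S)-w(S))/s$, which proves (i). In (ii), $s\leq\bar s$, and the definition of $y_a$ gives
\[
f_i(S)\leq(1-\mu)y_a+\mu-\frac{\mu(bT_a-ay_a)}{\bar s}=\mu\leq1 .
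\]

Case $f=W$: Let $K=r\binom{b+r}r$, $w'=Kp_{B,A}+(b+r)u_{A\cup B}$, and $w=w'/(2r)$. This game has the required form. We compute in $w'$, where each member of $A$ has Shapley value $2$.

In (iii), the set $X=A\cup B\cup S$ has at most $2b$ members. With probability at least $|S\cap B|/(4b^2)$, player $i$ is last among $X$ and a member of $S\cap B$ is next to last. That member follows the rest of $B$ and at least $r-1\geq1$ members of $A$, so her marginal contribution is at least $K$. By (\ref{EQ_W}), $W_i(S;w')\leq2-K|S\cap B|/(4b^2)$. Dividing by $2r$ proves (iii).

Under (\ref{EQ_MID}), we have $w'(S)-M(S)=M(A\setminus S)-(b+r)$. For $i\in S\cap A$, this gives $W_i(S;w')\leq2+\E[M(A\setminus S)]\leq2r$, which proves (ii). Now let $i$ be one of the $s'$ members of $S\setminus(A\cup B)$. Condition on the relative order of $A\cup B$, which determines $M(A\setminus S)$, and let $\pi$ be the conditional probability that $i$ is last among $S$. By symmetry, $\pi\leq1/s'$. Moreover, $i$ is equally likely to fall into each of the $b+r+1$ gaps of this order, and at most $r+1$ gaps lie after the last member of $B$. Hence $\pi\leq(r+1)/(b+r+1)$, and $s\pi\leq(b+r)\pi+s'\pi\leq r+2$. Therefore
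\[
W_i(S;w')\leq\frac{r+2}{s}\,\E[M(A\setminus S)]-\frac{b+r}{s}\leq\frac{2r(r+2)-(b+r)}{s}\leq0,
\]
which proves (i).
\end{proof}

\begin{lemma}\label{LEM_CHAIN}
Let $n=b+mr$, where $m,r\geq2$ and $b\geq2r(r+2)$. Put $b_1=b$ and $b_j=b+(j-2)r$ for $2\leq j\leq m$. If $Q(b_j)>b_j$ for every $j$, then
\[
\PoS_n(f)\geq\frac{\mu}{2(r+2)^4}\prod_{j=2}^m\frac{Q(b_j)}4 .
\]
\end{lemma}
\begin{proof}
Partition $N$ into a set $A_0$ of size $b$ that contains player $1$ and sets $A_1,\dots,A_m$ of size $r$. Let $B_1=A_0$ and $B_j=A_0\cup\dots\cup A_{j-2}$ for $j\geq2$, so that $|B_j|=b_j$. Let $w_j$ be the game of Lemma \ref{LEM_PROJECT} for $A_j$ and $B_j$, and let $z$ be the side job of $A_m$. Define
\[
v=\sum_{j=1}^mc_jw_j+\varepsilon z,\qquad c_m=1,\qquad c_{j-1}=\frac{Q(b_j)}4\,c_j,\qquad\varepsilon=\frac{2(r+2)^3}{\mu}.
\]
This game is nonnegative and totally balanced, singletons have zero worth, and $v(N)\geq c_1$.

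\medskip
\textit{Claim 1: Each $i\in A_m$ receives strictly more in $A_m$ than in any other component.}
By (P1), $f_i(A_m;v)=\varepsilon(r+1)/r$. Let $i\in S\neq A_m$. By Lemma \ref{LEM_PROJECT}(i), the games $w_j$ with $j<m$ contribute at most zero to $f_i(S;v)$. Since $N\setminus(A_m\cup B_m)=A_{m-1}$, part (ii) shows that $w_m$ contributes at most one. By Lemma \ref{LEM_SIDE}, $\varepsilon z$ contributes at most $\varepsilon(r+1)/r-2$. This proves the claim.

\medskip
\textit{Claim 2: If $S\cap A_m=\emptyset$ and $v(S)>0$, then some member of $S$ receives a negative payoff in $S$.}
Since $z(S)=0$, the set $S$ contains $A_0$ and meets some $A_j$ with $1\leq j<m$. Take the largest such $j$, and let $i\in S\cap A_j$. The game $z$ and the games $w_l$ with $l<j$ contribute at most zero to $f_i(S;v)$, by (P3) and Lemma \ref{LEM_PROJECT}(i). For $l\geq j+2$ we have $S\subseteq B_l$, so $w_l$ contributes zero by (P1).

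It remains to consider $w_j$ and $w_{j+1}$. The set $S\setminus(A_j\cup B_j)$ is empty if $j=1$ and lies in $A_{j-1}$ otherwise, and $S\setminus B_{j+1}\subseteq A_j$. So the size condition of Lemma \ref{LEM_PROJECT} holds for both games. Also, $w_{j+1}(S)=0$. If $B_j\subseteq S$, then $|S\cap B_{j+1}|\geq b_j\geq b_{j+1}/2$. By (ii) and (iii), the two games contribute at most
\[
c_j+c_{j+1}\left(1-\frac{Q(b_{j+1})}2\right)=c_{j+1}\left(1-\frac{Q(b_{j+1})}4\right)<0 .
\]
If $B_j\not\subseteq S$, then $w_j(S)=0$, and $S\cap B_j\supseteq A_0$ is nonempty. By (iii) for $w_j$ and (i) for $w_{j+1}$, the two games contribute at most $c_j(1-Q(b_j)/b_j)<0$. This proves the claim.

\medskip
By Claim 1, every stable coalition structure has $A_m$ as a component. By Claim 2, its other components have zero worth, since otherwise a singleton blocks. Its worth is therefore $\varepsilon(r+1)\leq2(r+2)^4/\mu$. The coalition structure consisting of $A_m$ and singletons is stable: a blocking coalition cannot meet $A_m$ by Claim 1, so it would have to give positive payoffs to all its members, contrary to (P1) and Claim 2. Since $v(N)\geq c_1$, the bound follows.
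\end{proof}

\subsection*{Proof of Proposition \ref{PROP_AD}}
\begin{proof}
Upper bound: We treat $\chi^\mu$ for all $\mu\in[0,1)$ at once. By Lemma \ref{LEM_ORDER}, (\ref{EQ_BASIC}), and $\phi_k\geq0$,
\[
kx_k\geq(1-\mu)(L_{k-1}-L_k)-\mu L_k=(1-\mu)L_{k-1}-L_k .
\]
Multiplying by $(1-\mu)^{-k}$ and summing over $k$, we obtain
\begin{equation}
v(N)=L_0\leq\sum_{k=1}^n(1-\mu)^{-k}kx_k\leq n(1-\mu)^{-n}\,v(\mP).\label{EQ_UPPER_MU}
\end{equation}
For $\mu=0$ this is $\PoA_n(\AD)\leq n$.

Lower bound: Let $A=\{n-1,n\}$, let $z$ be its side job, and let $v=(n-1)p_{[n-2],A}+2z$. A member of $A$ receives $3$ in $A$ and $8/3+1/n<3$ in $N$. She receives at most $3$ in any other component containing $A$, and at most $2$ in a component without the other member of $A$. Hence the coalition structure consisting of $A$ and singletons is stable, because coalitions disjoint from $A$ have zero worth. Moreover, $A$ blocks every coalition structure that has a component $S$ with $p_{[n-2],A}(S)=1$. Thus every stable coalition structure is worth at most $2z(N)=6$, whereas $v(N)\geq n-1$.
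\end{proof}

\subsection*{Proof of Proposition \ref{PROP_MU}}
\begin{proof}
The upper bound is (\ref{EQ_UPPER_MU}). For the lower bound, let $r=\lceil(\ln n)^2\rceil$ and
\begin{equation}
m=\lfloor(n-\sqrt n)/r\rfloor,\qquad b=n-mr\in[\sqrt n,\sqrt n+r).\label{EQ_PARAM}
\end{equation}
Since $r/b\to0$, each factor in the product defining $Q(b_j)$ tends to $1/(1-\mu)$, uniformly in $a$ and $j$. Hence $Q(b_j)/4=(1/(1-\mu)+o(1))^r$ uniformly in $j$. For large $n$ this exceeds $n$, and $b\geq2r(r+2)$, so Lemma \ref{LEM_CHAIN} applies. Since $r(m-1)=n-o(n)$, it gives $\PoS_n(\chi^\mu)\geq(1/(1-\mu)-o(1))^n$.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_CHI}}
\begin{proof}
Lower bound: Let $r=\lceil\ln n\rceil$, and define $m$ and $b$ by (\ref{EQ_PARAM}). For $f=\chi$ we have $Q(b_j)=\frac12\binom{b_j+r-1}{r-1}$. Thus $Q(b_j)\geq b_j^{r-1}/(8\,r!)$ for both $\chi$ and $W$. Since $n^{1/r}\to e$ and $(r!)^{1/r}\sim r/e$,
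\[
\frac{Q(b_j)}4\geq\frac{b_j^{\,r}}{32\,n\,r!}=\left((1+o(1))\frac{b_j}{\ln n}\right)^r
\]
uniformly in $j$. For large $n$ this exceeds $n$, and $b\geq2r(r+2)$, so Lemma \ref{LEM_CHAIN} applies. For $j\geq3$ we have $b_j^{\,r}\geq b_j!/b_{j-1}!$. Therefore $\prod_{j=2}^mb_j^{\,r}\geq(n-2r)!/b!=n!\,e^{-o(n)}$, and
\[
\PoS_n(f)\geq\frac{n!}{(\ln n)^n}\,e^{-o(n)}=\left((1+o(1))\frac n{e\ln n}\right)^n .
\]

Upper bound: We first show that, for $1\leq k\leq n$ and $t\in[1/2,1)$,
\begin{equation}
L_k\leq t^{-k}\sum_{j=1}^{n-k}(1-t)^{-(j-1)}\,d_{k+j}(t).\label{EQ_LOSS}
\end{equation}
With $R$ as in (\ref{EQ_OWEN}), define for $0\leq j\leq n-k$
\[
U_j=\E\big[v([k+j]\cup R)\big],\qquad D_j=\E\big[v([k]\cup(R\setminus[k+j]))\big].
\]
Then $U_0=D_0$ and $U_{n-k}-D_{n-k}=L_k$. By independence,
\begin{align*}
U_j-U_{j-1}&=(1-t)\,\E\big[\Delta_{k+j}\mid R\supseteq[k+j-1]\big],\\
D_{j-1}-D_j&=t\,\E\big[\Delta_{k+j}\mid R\cap[k+j-1]=[k]\big].
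\end{align*}
Both conditioning events have probability at least $t^k(1-t)^{j-1}$, and $\Delta_{k+j}\geq0$. So both conditional expectations are at most $t^{-k}(1-t)^{-(j-1)}d_{k+j}(t)$. Adding the two lines and summing over $j$ proves (\ref{EQ_LOSS}).

Fix $\beta\in(0,1)$ and let $\tau(K)=\beta\ln K/K$. Since $-K\ln(1-\tau(K)-1/K)=\beta\ln K+1+o(1)$, there is an integer $k_0\geq3$, depending only on $\beta$, such that
\[
\tau(K)+\frac1K\leq\frac12\qquad\text{and}\qquad\left(1-\tau(K)-\frac1K\right)^{-K}\leq3K^\beta\qquad\text{for all }K\geq k_0 .
\]
Put $\rho_k=1/\tau(k+k_0)$ for $k\geq0$. This sequence is increasing and exceeds one. For $k\geq1$, let $K=k+k_0$ and integrate (\ref{EQ_LOSS}) over $1-\tau(K)-1/K\leq t\leq1-\tau(K)$. By (\ref{EQ_OWEN}) and $d_i\geq0$,
\begin{equation}
\frac{L_k}{K}\leq3K^\beta\sum_{j=1}^{n-k}\rho_k^{\,j-1}\phi_{k+j}.\label{EQ_LOSS2}
\end{equation}

Let $Y_k=v(\mP)+\sum_{j=1}^{n-k}\rho_k^{\,j-1}\phi_{k+j}$ for $0\leq k\leq n$, and let $C=3(k_0+1)$. By Lemma \ref{LEM_ORDER}, (\ref{EQ_BASIC}), (\ref{EQ_LOSS2}), and $K/k\leq k_0+1$,
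\[
\phi_k\leq x_k+\frac{L_k}k\leq C(k+k_0)^\beta\,Y_k .
\]
Since $1\leq\rho_{k-1}\leq\rho_k$, it follows that
\[
Y_{k-1}\leq\phi_k+\rho_kY_k\leq\big(\rho_k+C(k+k_0)^\beta\big)Y_k .
\]
Now $Y_n=v(\mP)$ and $Y_0\geq\phi(N)=v(N)$. Hence
\[
\PoA_n(f)\leq\prod_{k=1}^n\big(\rho_k+C(k+k_0)^\beta\big).
\]
The $k$th factor does not depend on $n$ and, because $\beta<1$, is asymptotic to $k/(\beta\ln k)$. Since $\big(\prod_{k=2}^nk/\ln k\big)^{1/n}\sim n/(e\ln n)$, we obtain
\[
\limsup_{n\to\infty}\ \frac{e\ln n}{n}\,\PoA_n(f)^{1/n}\leq\frac1\beta .
\]
Letting $\beta\to1$ completes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_ALPHA}}
\begin{proof}
Write $f=\alpha^\theta$.

Upper bound: Let $V_k=\sum_{l=k+1}^nl\sigma_l$. Then $V_n=0$, and $V_0\geq v(N)$ by (\ref{EQ_BASIC}). For $j\leq k$, (\ref{EQ_BC}) gives
\[
\omega^*_j([k])=\sum_{l=k+1}^n\big(\AD_j([l])-\AD_j([l-1])\big)=\sum_{l=k+1}^n\big(\sigma_l-\AD_l([l]\setminus\{j\})\big).
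\]
By (\ref{EQ_REC}) and monotonicity, $0\leq\AD_l([l]\setminus\{j\})\leq l\sigma_l$. Hence any two outside option claims in $[k]$ differ by at most $V_k$. By Lemma \ref{LEM_ORDER} and (\ref{EQ_ALPHA}), $\sigma_k\leq x_k+\theta(k-1)V_k$, so
\[
V_{k-1}=k\sigma_k+V_k\leq kx_k+\big(1+\theta k(k-1)\big)V_k .
\]
Iterating, we obtain $v(N)\leq n\,v(\mP)\prod_{k=1}^{n-1}(1+\theta k(k-1))$. Since $\sum_{k\geq2}1/(k(k-1))=1$, the product is at most $e^{1/\theta}\theta^{n-2}(n-1)!\,(n-2)!$. This gives the last inequality of the proposition for large $n$.

Lower bound: We use the formula
\begin{equation}
f_i(S;v)=(1-\theta s)\AD_i(S)+\theta\big(s\phi_i+v(S)-\phi(S)\big).\label{EQ_THETA}
\end{equation}
Let $d=\lceil1/\theta\rceil+6$, $b=2d$, and $n\geq b+3$. For $b\leq k\leq n-2$, let $p_k=p_{[k-1],\{k,k+1\}}$. In $p_k$, players $k$ and $k+1$ have Shapley value $1/(k(k+1))$, and no player has more than $1/(k-1)$. Define
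\[
w=\sum_{k=b}^{n-2}g_kp_k,\qquad g_{n-2}=1,\qquad g_{k-1}=\theta(k-1)(k-d)\,g_k\quad(b<k\leq n-2).
\]
Since $\theta(k-d)\geq1$, we have $g_{k-1}\geq(k-1)g_k$, and hence $\sum_{l>k}g_l\leq2g_k/k$. Let $z$ be the side job of $A=\{n-1,n\}$, let $\varepsilon=12/\theta$, and let $v=w+\varepsilon z$. This game is nonnegative and totally balanced, and singletons have zero worth.

\medskip
\textit{Claim: If $S\neq N$ and $w(S)>0$, then some member of $S$ receives a negative payoff in $S$.}
Note that $w(S)>0$ implies $p_b(S)=1$, and in particular $1\in S$. A member of $S\setminus(A\cup\{1\})$ receives $-\theta/3$, $-2\theta/3$, or $0$ in the game $z$, according as $|S\cap A|$ is $0$, $1$, or $2$.

If $S=[n-1]$, then by (P2) player $n-2$ receives
\[
\phi_{n-2}(w)-\frac{2\theta\varepsilon}3=\frac1{(n-2)(n-1)}+\frac{\theta(n-2-d)}{n-2}-8<0 .
\]
Otherwise, the smallest player $q\notin S$ satisfies $b\leq q\leq n-1$. If $q>b$, put $k=i=q-1$. If $q=b$, put $k=b$ and $i=b+1$. In both cases $[k-1]\subseteq S$, $S\cap\{k,k+1\}=\{i\}$, and $i\notin A\cup\{1\}$. In particular, $s\geq k$ and $\theta s\geq1$. It suffices to show that $f_i(S;w)<0$. By (P2) and (\ref{EQ_THETA}), for $b\leq l\leq n-2$,
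\begin{align*}
f_i(S;p_l)&=0&&\text{if }l\leq k-2,\\
f_i(S;p_l)&=\frac1{k(k-1)}&&\text{if }l=k-1\text{ (in which case }i=k),\\
f_i(S;p_l)&=\frac{1-\theta s}k+\frac{\theta(s+1)}{k(k+1)}\leq\frac1k\left(1-\theta s+\frac{\theta s}k\right)&&\text{if }l=k,\\
f_i(S;p_l)&\leq\theta\left(\frac sk+1\right)\leq\frac{2\theta s}k&&\text{if }l\geq k+1.
\end{align*}
Summing with the weights $g_l$ and using $s\geq k>5$, we obtain
\[
\frac k{g_k}\,f_i(S;w)\leq\theta(k-d)+1-\theta s\left(1-\frac5k\right)\leq1-\theta(d-5)<0 .
\]
This proves the claim.

\medskip
We have $\phi_n(w)=0$ and $0<\phi_{n-1}(w)<1$. Hence each member of $A$ receives more than $3\varepsilon/2-1$ in $A$ and less than $4\varepsilon/3+1$ in $N$. Since $\varepsilon\geq12$, the coalition $A$ blocks $\{N\}$. By the claim, $w$ therefore vanishes on every component of a stable coalition structure, whose worth is then at most $\varepsilon z(N)=3\varepsilon$.

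The coalition structure consisting of $A$ and singletons is stable. Indeed, a blocking coalition $S$ differs from $N$ and gives positive payoffs to all its members, so $w(S)=0$ by the claim. Then $v(S)$ is at most $0$, $\varepsilon$, or $3\varepsilon$, according as $|S\cap A|$ is $0$, $1$, or $2$. In each case the members of $S$ already receive at least this much in total, a contradiction. Consequently,
\[
\PoS_n(f)\geq\frac{g_b}{3\varepsilon}=\frac{\theta^{\,n-1-b}}{36}\cdot\frac{(n-3)!}{(b-1)!}\cdot\frac{(n-2-d)!}{d!}\geq n^{-(d+6)}\,\theta^n(n!)^2
\]
for all sufficiently large $n$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abe, T. (2026). How outside options are incorporated into payoff distributions. arXiv:2609.00799.
\item Anshelevich, E., Dasgupta, A., Kleinberg, J., Tardos, \'{E}., Wexler, T., Roughgarden, T. (2008). The price of stability for network design with fair cost allocation. \textit{SIAM Journal on Computing} 38, 1602--1623.
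\item Aumann, R.J., Dr\`{e}ze, J.H. (1974). Cooperative games with coalition structures. \textit{International Journal of Game Theory} 3, 217--237.
\item Bachrach, Y., Syrgkanis, V., Tardos, \'{E}., Vojnovi\'{c}, M. (2013). Strong price of anarchy and coalitional dynamics. arXiv:1307.2537.
\item Casajus, A. (2009). Outside options, component efficiency, and stability. \textit{Games and Economic Behavior} 65, 49--61.
\item Caskurlu, B., Kizilkaya, F.E. (2022). On hedonic games with common ranking property. arXiv:2205.11939.
\item Chau, C.-K., Elbassioni, K. (2018). Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy. \textit{IEEE Transactions on Control of Network Systems} 5. Full version: arXiv:1511.05270.
\item Epstein, A., Feldman, M., Mansour, Y. (2009). Strong equilibrium in cost sharing connection games. \textit{Games and Economic Behavior} 67, 51--68.
\item Farrell, J., Scotchmer, S. (1988). Partnerships. \textit{Quarterly Journal of Economics} 103, 279--297.
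\item Hart, S., Kurz, M. (1983). Endogenous formation of coalitions. \textit{Econometrica} 51, 1047--1064.
\item Koutsoupias, E., Papadimitriou, C. (1999). Worst-case equilibria. \textit{Proceedings of STACS 1999}, 404--413.
\item Myerson, R.B. (1980). Conference structures and fair allocation rules. \textit{International Journal of Game Theory} 9, 169--182.
\item Owen, G. (1972). Multilinear extensions of games. \textit{Management Science} 18, 64--79.
\item Shapley, L.S., Shubik, M. (1969). On market games. \textit{Journal of Economic Theory} 1, 9--25.
\item Tuti\'{c}, A. (2010). The Aumann-Dr\`{e}ze value, the Wiese value, and stability: A note. \textit{International Game Theory Review} 12, 189--195.
\item Wiese, H. (2007). Measuring the power of parties within government coalitions. \textit{International Game Theory Review} 9, 307--322.
\end{list}

\end{document}
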